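\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,mathtools,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=black,citecolor=black]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hatx}{\hat{X}}
\newcommand{\bias}{\mathcal{B}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\Lip}{Lip}

\title{Optimal noise for the unadjusted Langevin algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
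\maketitle

\begin{abstract}
We ask how much of the bias of the unadjusted Langevin algorithm can be removed by changing only the law of its noise. For strongly log-concave and log-smooth targets, we prove that averaging consecutive Gaussian increments, as in the Leimkuhler--Matthews scheme, gives a Wasserstein bias of order $h^{3/2}$ in the step-size, with no assumption on third derivatives. Up to logarithms, the mixing time drops from $\kappa\sqrt d/\eps$ to $\kappa d^{1/3}/\eps^{2/3}$, still with one gradient per step. Conversely, no stationary noise improves the exponent of $d$, and among stationary Gaussian noises with i.i.d.\ coordinates the bound is optimal in all parameters, up to logarithms.
\end{abstract}

\section{Introduction}

A standard way to draw approximate samples from a density $\pi\propto e^{-V}$ on $\R^d$ is to discretize the \emph{Langevin dynamics (LD)}
\begin{equation}\label{eq:LD}
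dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t ,
\end{equation}
which is reversible with respect to $\pi$. The simplest discretization is gradient descent with step-size $h>0$ and additive noise,
\begin{equation}\label{eq:alg}
\hatx_{k+1}=\hatx_k-h\nabla V(\hatx_k)+\zeta_k .
\end{equation}
Let $(\xi_k)$ be i.i.d.\ with law $\mathcal N(0,2hI_d)$. The choice $\zeta_k=\xi_k$ is the \emph{unadjusted Langevin algorithm (ULA)}. Its limiting law differs from $\pi$, and the size of this bias dictates the step-size, and hence the cost.

Any other sequence $(\zeta_k)$ that can be generated without looking at $V$ uses the same number of gradients. It is therefore natural to ask which noise has the smallest worst-case bias, and how small that bias is. We show that an answer is the \emph{averaged noise} of Leimkuhler and Matthews \cite{LM13},
\begin{equation}\label{eq:LM}
\zeta_k=\tfrac12(\xi_k+\xi_{k+1}).
\end{equation}
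This noise was designed by Taylor expansion, for very smooth potentials. Our results concern the following class, where such expansions are not available.

\begin{assumption}\label{ass}
$V\in C^2(\R^d)$, and there are $0<\alpha\le\beta$ with $\alpha I_d\preccurlyeq\nabla^2V\preccurlyeq\beta I_d$. We write $\kappa=\beta/\alpha$.
\end{assumption}

\paragraph{Theoretical guarantees for averaged noise}
By a \emph{stationary noise} we mean a strictly stationary sequence $\zeta=(\zeta_k)_{k\in\Z}$ in $\R^d$ with $\E\abs{\zeta_0}^2<\infty$. For $h\le1/\beta$ the map $x\mapsto x-h\nabla V(x)$ is a $(1-\alpha h)$-contraction. Hence \eqref{eq:alg} has a unique stationary solution, which every other solution approaches at this rate. We call its marginal law $\hat\pi_\zeta$, and measure the bias in the quadratic Wasserstein distance $W_2$.

For ULA, Pedrotti and Whalley \cite{PW26} proved $W_2(\pi,\hat\pi_\xi)\le6h\sqrt{\kappa\beta d}$, which gives a mixing time of order $\kappa\sqrt d/\eps$. Our first result gains a factor $\sqrt{h\beta}$. Throughout, $c,C>0$ are universal constants, and $a\lesssim b$ means $a\le Cb$.

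\begin{theorem}\label{thm:upper}
Let Assumption \ref{ass} hold, let $h\le1/\beta$, and let $\zeta$ be the averaged noise \eqref{eq:LM}. Then
\begin{equation}\label{eq:upper}
W_2(\pi,\hat\pi_\zeta)\le C\,h^{3/2}\beta\sqrt{\kappa d}\,\bigl(1+\sqrt{h\beta}\,\log\kappa\bigr).
\end{equation}
\end{theorem}

The last factor is at most $2$ once $h\beta\log^2\kappa\le1$. Combining the theorem with the contraction gives the iteration complexity.

\begin{corollary}\label{cor}
In the same setting, let $\hatx_0=x_0\in\R^d$, $0<\eps\le\sqrt d$ and
\[
h=\frac c\beta\min\Bigl\{\bigl(\eps/\sqrt d\bigr)^{2/3},\,(1+\log\kappa)^{-2}\Bigr\}.
\]
Then $\sqrt\alpha\,W_2(\law(\hatx_k),\pi)\le\eps$ as soon as
\begin{equation}\label{eq:complexity}
k\ge C\kappa\Bigl(\frac{d^{1/3}}{\eps^{2/3}}+\log^2\kappa\Bigr)\log\Bigl(1+\frac{2\sqrt\alpha\,W_2(\delta_{x_0},\hat\pi_\zeta)}{\eps}\Bigr).
\end{equation}
\end{corollary}

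\paragraph{Optimality}
Let $\bias(\zeta)$ be the supremum of $W_2(\pi,\hat\pi_\zeta)$ over all $V$ satisfying Assumption \ref{ass} with given $\alpha,\beta$. The law of $\zeta$ may depend on $\alpha,\beta,h$ and $d$.

Dependence in time is necessary for any gain in order. Indeed, for i.i.d.\ noise of total variance $\sigma^2$ and $\pi=\mathcal N(0,I_d/\lambda)$, the total variance of $\hat\pi_\zeta$ is $\sigma^2/(h\lambda(2-h\lambda))$. Comparing it with $d/\lambda$ at $\lambda=\beta$ and $\lambda=\beta/2$ gives $\bias(\zeta)\gtrsim h\sqrt{\beta d}$ when $\kappa\ge2$. Our second result limits what any dependence can achieve.

\begin{theorem}\label{thm:lower}
Let $\kappa\ge4$ and $h\beta\le c$, and set $\ell=\log\frac1{h\beta}$.
\begin{enumerate}
\item[(i)] Every stationary noise satisfies
\[
\bias(\zeta)\ge c\,\ell^{-2}h^{3/2}\beta\sqrt d-C\sqrt h .
\]
\item[(ii)] If the $d$ coordinates of $\zeta$ are i.i.d.\ centred stationary Gaussian sequences, and $d\ge C/(h\beta)$, then
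\[
\bias(\zeta)\ge c\,\ell^{-2}h^{3/2}\beta\sqrt{\kappa d}.
\]
\end{enumerate}
\end{theorem}

Whatever the noise, \eqref{eq:alg} needs of order $1/(\alpha h)$ steps to forget its starting point when $V=\alpha\abs x^2/2$. In this range of step-sizes, part (i) therefore shows that no stationary noise improves the power $d^{1/3}$ in \eqref{eq:complexity} at fixed $\kappa$ and $\eps$. Part (ii) shows that, for $\eps\ge1/d$, the whole product $\kappa d^{1/3}\eps^{-2/3}$ is optimal up to logarithms in the Gaussian class, which contains \eqref{eq:LM}. We make no claim about non-stationary noise or varying step-sizes.

\subsubsection*{Literature overview}
Under Assumption \ref{ass}, the Wasserstein bias of ULA was bounded at order $\sqrt h$ in \cite{DM19,DMM19} and at order $h$ in \cite{PW26}. From \cite{PW26} we take the discrete Poisson equation for the local error and the inequality \eqref{eq:matrix} below. The scheme \eqref{eq:LM} is known to have second-order bias for observables under assumptions on higher derivatives \cite{LM13,LMT14,Vil15}; see \cite{YWLK26} for a stochastic gradient version.

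The closest work is by Chen, Chewi, Lu and Zhang \cite{CCLZ26a}. They show that Heun's method, which uses two gradients per step, has bias $O(h^{3/2}\beta\kappa\sqrt d)$ and complexity $\tilde O(\kappa^{4/3}d^{1/3}\eps^{-2/3})$. To our knowledge, this is the best previous rate in $d$ and $\eps$ for a discretization of \eqref{eq:LD} under Assumption \ref{ass}. The bounds \eqref{eq:upper} and \eqref{eq:complexity} are smaller by factors $\sqrt\kappa$ and $\kappa^{1/3}$, up to logarithms. We borrow two ideas from their upper bound: conditioning the local error on the \emph{end} of a step, and letting the next Gaussian increment hide the centred remainder. They sum the resulting one-step costs by the triangle inequality. We use a martingale coupling instead (Lemma \ref{lem:absorb}), so that the costs add in squares. This requires a Lipschitz corrector (Lemma \ref{lem:corrector}).

Oscillating potentials appear in lower bounds for specific algorithms in \cite{CLA21,CCLZ26a}. The device of coupling them to a weakly confined coordinate is from \cite{CCLZ26a}. The new point in Theorem \ref{thm:lower} is its uniformity over the noise. Algorithms outside the family \eqref{eq:alg} can have a better dependence on the dimension: see the kinetic methods in \cite{CCLZ26a,CCLZ26b} and the query bound in \cite{OAI26}.

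\section{Proof of Theorem \ref{thm:upper}}

We write $\norm\cdot$ for the $L^2$ norm of a random vector, or of a function under $\pi$. Set
\[
\delta=h^{3/2}\beta\sqrt d,\qquad N=\Bigl\lceil\log_2\frac{2\sqrt\kappa}{h\beta}\Bigr\rceil ,
\]
so that $4^{-N}\le\alpha\beta h^2$. Since $N\sqrt{h\beta}\lesssim1+\sqrt{h\beta}\log\kappa$, it is enough to prove
\begin{equation}\label{eq:goal}
W_2(\pi,\hat\pi_\zeta)\lesssim\delta\sqrt\kappa\,\bigl(1+N\sqrt{h\beta}\bigr).
\end{equation}
The main argument needs the restriction
\begin{equation}\label{eq:small}
5Nh\beta\le1,
\end{equation}
which is lifted in Section \ref{sec:large}.

We begin with some standard facts \cite{BGL14,Nua06}. Let $P_s=e^{sL}$ be the semigroup of \eqref{eq:LD}, acting coordinatewise on vector fields. The operator $-L$ is self-adjoint on $L^2(\pi)$, with quadratic form $\norm{\nabla f}^2$. We have $\norm{\nabla V}^2=\int\Delta V\,d\pi\le\beta d$ and $\norm{(-L)^{1/2}\nabla V}^2\le\beta^2d$. By spectral calculus,
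\begin{equation}\label{eq:spectral}
\abs{F(x)}\le K\sqrt x\ \text{ on }[0,\infty)\quad\Longrightarrow\quad h\norm{F(-hL)\nabla V}\le K\delta .
\end{equation}
Similarly, a stationary solution of \eqref{eq:LD} satisfies, for $s\le h$,
\begin{equation}\label{eq:increment}
h^2\norm{\nabla V(X_s)-\nabla V(X_0)}^2=2h^2\langle\nabla V,(I-P_s)\nabla V\rangle_{L^2(\pi)}\le2\delta^2 .
\end{equation}
Since $V$ is convex, the flow of \eqref{eq:LD} is $1$-Lipschitz. For Lipschitz $f\colon\R^d\to\R^d$ this gives $\Lip(P_sf)\le\Lip(f)$ and, by the Clark--Ocone formula,
\begin{equation}\label{eq:CO}
f(X_s)-P_sf(X_0)=\int_0^s\Gamma_r\,dB_r,\qquad\norm{\Gamma_r}_{\rm op}\le\sqrt2\Lip(f),
\end{equation}
with $\Gamma$ adapted. Next, if $\alpha I_d\preccurlyeq A\preccurlyeq\beta I_d$, convexity of the square in an eigenbasis of $A$ gives
\begin{equation}\label{eq:matrix}
\abs{u-hA(u+v)}^2\le(1-\alpha h)\abs u^2+h\beta\abs v^2 .
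\end{equation}
Finally, as in \cite{Vil15}, we write \eqref{eq:alg}--\eqref{eq:LM} in the form
\begin{equation}\label{eq:markov}
\hatx_k=U_k+\tfrac12\xi_k,\qquad U_{k+1}=U_k+\xi_k-h\nabla V(\hatx_k).
\end{equation}

\subsection{Proof for small step-sizes}

\paragraph{A Lipschitz corrector}
The Poisson equation that we will meet is
\begin{equation}\label{eq:poisson}
(I-P_h)g_*=\int_0^hP_s\nabla V\,ds-hP_{h/4}\nabla V .
\end{equation}
It is solved by $g_*=hG(-hL)\nabla V$, where
\[
G(x)=\frac1x-\frac{e^{-x/4}}{1-e^{-x}},\qquad G(0)=-\frac14 .
\]
The function $G$ is smooth and bounded on $[0,\infty)$, so \eqref{eq:spectral} yields
\begin{equation}\label{eq:gstar}
\norm{g_*+\tfrac h4\nabla V}\lesssim\delta .
\end{equation}
Spectral calculus gives no pointwise control of $\nabla g_*$, so we approximate $g_*$.

\begin{lemma}\label{lem:corrector}
There is a vector field $g$ with $\Lip(g)\le2Nh\beta$ and $\norm{g-g_*}\le2^{-N}\delta$.
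\end{lemma}

\begin{proof}
For $x>0$ we have $G(x)=\int_0^\infty e^{-xu}\,\tau(du)$, where $\tau=du-\sum_{n\ge0}\delta_{n+1/4}$. Let $T$ be a sum of $N$ independent uniform variables on $[0,1]$, and define
\[
G_N(x)=\int_0^\infty e^{-xu}\,\PP(T\ge u)\,\tau(du),\qquad
g=hG_N(-hL)\nabla V=h\int_0^\infty P_{hu}\nabla V\;\PP(T\ge u)\,\tau(du).
\]
The Lipschitz bound follows from $\abs\tau([0,N])=2N$.

Let $r(u)\in(0,1]$ be the distance from $u$ to the next point of $\Z+\frac14$ on its right. Summing a geometric series gives
\[
G(x)-G_N(x)=\E\bigl[e^{-xT}q(T)\bigr],\qquad q(u)=\frac1x-\frac{e^{-xr(u)}}{1-e^{-x}} .
\]
The function $q$ is $1$-periodic, with mean zero and oscillation $1$, so $\abs q\le1$. The expectation is the integral of $q$ against the $N$-fold convolution of $e^{-xu}\mathbf 1_{[0,1]}(u)\,du$. This measure is the sum of $e^{-x}\mathbf 1_{[0,1]}(u)\,du$ and a positive remainder, whose mass is at most $(1-e^{-x})/2$ by convexity. Every term of the convolution that contains a uniform factor integrates $q$ to zero. Hence
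\[
\abs{G(x)-G_N(x)}\le2^{-N}(1-e^{-x})^N\le2^{-N}\sqrt x,
\]
and \eqref{eq:spectral} concludes the proof.
\end{proof}

\paragraph{Local error decomposition}
Let $(X_s)_{s\in[0,h]}$ solve \eqref{eq:LD} with $X_0\sim\pi$, and put $J=\int_0^h\nabla V(X_s)\,ds$. By reversibility, $(X_{h-s})_{s\in[0,h]}$ solves \eqref{eq:LD} with a Brownian motion $\bar B$ independent of $X_h$. From $\sqrt2B_h=X_h-X_0+J$ and $\sqrt2\bar B_h=X_0-X_h+J$ we obtain
\begin{equation}\label{eq:symmetry}
X_0+B_h/\sqrt2=X_h+\bar B_h/\sqrt2 .
\end{equation}
Adding half of the noise thus leads to the same point in both directions of time. This is the property of \eqref{eq:LM} that we exploit.

Let $(\tilde X_s)_{s\in[0,h/4]}$ solve \eqref{eq:LD} from $\tilde X_0=X_h$, driven by the Brownian motion $\frac12\bar B_{4s}$, and set $Y=\tilde X_{h/4}$. Then $Y\sim\pi$, and by \eqref{eq:symmetry},
\[
Q\coloneqq X_0+g(X_0)+B_h/\sqrt2-Y=g(X_0)+\int_0^{h/4}\nabla V(\tilde X_s)\,ds .
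\]
The two terms on the right cancel to leading order. Indeed, \eqref{eq:gstar}, Lemma \ref{lem:corrector}, and \eqref{eq:increment} applied to $X$ and to $\tilde X$ give
\begin{equation}\label{eq:Q}
\norm Q\lesssim\delta .
\end{equation}

Consider now the local error $D=J-h\nabla V(Y)$. Writing it as $\int_0^h(\nabla V(X_s)-\nabla V(X_h))\,ds-h(\nabla V(Y)-\nabla V(X_h))$ shows that $\norm D\lesssim\delta$. By \eqref{eq:poisson}, $\E[D\mid X_h]=(I-P_h)g_*(X_h)$. Define
\[
\rho=(I-P_h)(g_*-g),\qquad M=D+g(X_0)-g(X_h)-\rho(X_h).
\]
Then $\E[M\mid X_h]=0$, and we have the exact identity
\begin{equation}\label{eq:decomposition}
X_0+g(X_0)+\sqrt2B_h-h\nabla V(Y)=X_h+g(X_h)+M+\rho(X_h).
\end{equation}
The estimates used for \eqref{eq:Q} also give $\norm{g(X_0)-g(X_h)}\lesssim\delta$. Therefore
\begin{equation}\label{eq:sizes}
\norm M\lesssim\delta,\qquad\norm\rho^2\le4^{-N}\delta^2\le\alpha\beta h^2\delta^2 .
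\end{equation}
Lastly, we apply \eqref{eq:CO} in reversed time to the three terms $J$, $h\nabla V(Y)$ and $g(X_0)$. This gives
\begin{equation}\label{eq:Mrep}
M=\int_0^h\Gamma_s\,d\bar B_s,\qquad
\norm{\Gamma_s}_{\rm op}\le\sqrt2\,h\beta+\frac{h\beta}{\sqrt2}+2\sqrt2\,Nh\beta\le5Nh\beta ,
\end{equation}
with $\Gamma$ adapted to the filtration generated by $X_h$ and $\bar B$.

\paragraph{Absorbing the fluctuation}
A cost of $\norm M^2$ per step would only give a bias of order $h$. The next lemma makes $M$ part of the following Brownian increment, at a much smaller cost.

We use the superposition principle \cite[Theorem 2.6]{Fig08}, \cite[Theorem 2.5]{Tre16}, in the following form. Let $a$ be a bounded Borel field of positive semidefinite matrices, and let $(\nu_s)$ be a weakly continuous curve of probability measures solving $\partial_s\nu_s=\frac12\sum_{i,j}\partial_{ij}(a^{ij}_s\nu_s)$ in distributions. Then the martingale problem for $\frac12\sum_{i,j} a_s^{ij}\partial_{ij}$ has a solution with marginals $\nu_s$.

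\begin{lemma}\label{lem:absorb}
Let $X$ be a random vector in $\R^d$, let $\bar B$ be an independent Brownian motion, and let $M=\int_0^h\Gamma_s\,d\bar B_s$, where $\Gamma$ is adapted to $(X,\bar B)$ and $\norm{\Gamma_s}_{\rm op}\le\gamma\le1$. Then $(X,M)$ can be coupled with two $\mathcal N(0,2hI_d)$ vectors $\xi,\xi'$ such that $\xi$ is independent of $(X,M)$, $\xi'$ is independent of $X$, and $R=\xi'-\xi-M$ satisfies
\[
\E[R\mid X,M]=0,\qquad\norm R\le\gamma\norm M .
\]
\end{lemma}

\begin{proof}
Let $B'$ be a further independent Brownian motion, and set
\[
H_s=\int_0^{h-s}\Gamma_r\,d\bar B_r+\sqrt2B'_s,\qquad\nu_s=\law(X,H_s),\qquad s\in[0,h].
\]
Then $\nu_0=\law(X,M)$ and $\nu_h=\law(X)\otimes\mathcal N(0,2hI_d)$. For a test function $\varphi(x,z)$, integrate out $B'$ and apply It\^o's formula to the stochastic integral. For a.e.\ $s$ this gives
\[
\frac d{ds}\int\varphi\,d\nu_s=\frac12\int\operatorname{tr}(a_s\nabla_z^2\varphi)\,d\nu_s,\qquad
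a_s(x,z)=2I_d-\E\bigl[\Gamma_{h-s}\Gamma_{h-s}^\top\mid X=x,\ H_s=z\bigr].
\]
We choose a jointly Borel version with $I_d\preccurlyeq a_s\preccurlyeq2I_d$. Apply the superposition principle in $\R^{2d}$, with no diffusion in $x$. It gives a process $(X,S_s)$ with marginals $\nu_s$ and
\[
dS_s=a_s(X,S_s)^{1/2}\,dB''_s ,
\]
where $B''$ is a Brownian motion independent of $(X,S_0)$.

Take $M=S_0$, $\xi'=S_h$ and $\xi=\sqrt2B''_h$. The independence statements hold, and $R=\int_0^h(a_s^{1/2}-\sqrt2I_d)\,dB''_s$ is centred given $(X,M)$. Since $\abs{\sqrt a-\sqrt2}\le\abs{a-2}$ for $a\ge0$, Jensen's inequality gives
\[
\norm R^2\le\int_0^h\E\norm{\Gamma_s\Gamma_s^\top}_{\rm HS}^2\,ds\le\gamma^2\int_0^h\E\norm{\Gamma_s}_{\rm HS}^2\,ds=\gamma^2\norm M^2 .\qedhere
\]
\end{proof}

\paragraph{Global error bound}
By \eqref{eq:small} and \eqref{eq:Mrep}, Lemma \ref{lem:absorb} applies to $(X_h,M)$ with $\gamma=5Nh\beta$. We construct triples $(U_k,X^k,M_k)$ such that each $(X^k,M_k)$ has the law of $(X_h,M)$. Start from such a pair and $U_0=X^0+g(X^0)+M_0$. Let $\mathcal F_k$ be generated by everything drawn before step $k$. That step is as follows.
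\begin{enumerate}
\item Given $\mathcal F_k$, draw $(\xi_k,\xi_k')$ from its conditional law given $(X^k,M_k)$ in Lemma \ref{lem:absorb}. Put $R_k=\xi_k'-\xi_k-M_k$.
\item Define $\hatx_k$ and $U_{k+1}$ by \eqref{eq:markov}, using $\xi_k$.
\item Using an independent Brownian bridge, form a Brownian motion $B$ on $[0,h]$ with $\sqrt2B_h=\xi'_k$, and run \eqref{eq:LD} from $X^k$. Call the resulting variables $X_h,M,Y,Q$ respectively $X^{k+1},M_{k+1},Y_k,Q_k$.
\end{enumerate}
Since $\xi'_k$ is independent of $X^k\sim\pi$, the segment in the third item is a stationary solution of \eqref{eq:LD}. This closes the induction, and shows that $Y_k\sim\pi$ and that \eqref{eq:Q}--\eqref{eq:sizes} hold at each step. The concatenated segments need not form a Markov process; we only use the law of each one. Since $\xi_k$ is independent of $\mathcal F_k$, the $\xi_k$ are i.i.d., and so $\law(\hatx_k)\to\hat\pi_\zeta$ in $W_2$.

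Define
\[
Z_k=U_k-X^k-g(X^k)-M_k,\qquad v_k=Q_k+\tfrac12(M_k+R_k).
\]
Then $Z_0=0$, $\norm{R_k}\lesssim Nh\beta\delta$ and $\norm{v_k}\lesssim\delta$. The definition of $Q_k$ gives
\begin{equation}\label{eq:gap}
\hatx_k-Y_k=Z_k+M_k+\tfrac12(\xi_k-\xi_k')+Q_k=(Z_k-R_k)+v_k .
\end{equation}
Let $A_k$ be the average of $\nabla^2V$ on the segment from $Y_k$ to $\hatx_k$. Subtracting \eqref{eq:decomposition} from \eqref{eq:markov}, we find
\[
Z_{k+1}=(Z_k-R_k)-hA_k\bigl((Z_k-R_k)+v_k\bigr)+\rho(X^{k+1}).
\]
Because $\E[R_k\mid\mathcal F_k]=0$, we have $\norm{Z_k-R_k}^2=\norm{Z_k}^2+\norm{R_k}^2$. Young's inequality, \eqref{eq:matrix} and \eqref{eq:sizes} now give
\begin{align*}
\norm{Z_{k+1}}^2
&\le\Bigl(1+\frac{\alpha h}2\Bigr)\Bigl[(1-\alpha h)\bigl(\norm{Z_k}^2+\norm{R_k}^2\bigr)+h\beta\norm{v_k}^2\Bigr]+\frac3{\alpha h}\norm\rho^2\\
&\le\Bigl(1-\frac{\alpha h}2\Bigr)\norm{Z_k}^2+Ch\beta\,\delta^2\,(1+N^2h\beta).
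\end{align*}
Hence $\sup_k\norm{Z_k}^2\lesssim\kappa\delta^2(1+N^2h\beta)$. As $Y_k\sim\pi$, the bound \eqref{eq:goal} follows from \eqref{eq:gap} by letting $k\to\infty$.

\subsection{Removing the restriction \eqref{eq:small}}\label{sec:large}
If $5Nh\beta>1$, a first-order bound suffices, and the argument of \cite{PW26} provides one. Let $(X_s)_{s\ge0}$ be a stationary solution of \eqref{eq:LD}, and take $\xi_k=\sqrt2(B_{(k+1)h}-B_{kh})$. This time, let $Y_k\sim\pi$ be the position at time $h/4$ of \eqref{eq:LD} started at $X_{kh}$ and driven by $\frac12(B_{kh+4s}-B_{kh})$. By \eqref{eq:poisson},
\[
M_{k+1}=\int_0^h\nabla V(X_{kh+s})\,ds-h\nabla V(Y_k)-g_*(X_{kh})+g_*(X_{(k+1)h})
\]
is centred given the past up to time $kh$. As before, $\norm{M_{k+1}}\lesssim\delta$.

Put $Z_k=U_k-X_{kh}+g_*(X_{kh})$, choosing $U_0$ so that $Z_0=0$. Then
\[
Z_{k+1}=Z_k+M_{k+1}-hA_k(\hatx_k-Y_k),\qquad\hatx_k-Y_k=Z_k+M_{k+1}+v_k,
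\]
where $v_k=X_{kh}+\frac12\xi_k-Y_k-g_*(X_{kh})-M_{k+1}$ has norm $\lesssim h\sqrt{\beta d}$. By \eqref{eq:matrix}, $\norm{Z_{k+1}}^2\le(1-\alpha h)\norm{Z_k}^2+C\delta^2$. Thus
\[
W_2(\pi,\hat\pi_\zeta)\lesssim\delta\sqrt{\kappa/(h\beta)}\le5\,\delta\sqrt\kappa\,N\sqrt{h\beta},
\]
which is \eqref{eq:goal}. \qed

\section{Proof of Theorem \ref{thm:lower}}

Set $\lambda=\beta/2$ and $t=h\lambda$; by hypothesis, $t$ is smaller than a universal constant of our choice. We add to a quadratic potential a ripple with squared frequency $s/h$. To first order, the response of the target is proportional to $1/s$, the Laplace transform of Lebesgue measure. The response of the algorithm is the Laplace transform of an atomic measure. We first show that stationarity prevents the two from agreeing.

\subsection{Response to an oscillating perturbation}

\begin{lemma}\label{lem:atoms}
There are a universal finite set $S\subset(0,\infty)$ and a universal $c_0>0$ with the following property. Let $(v_{i,j})_{i,j\in\Z}$ be a random array whose law is invariant under $(i,j)\mapsto(i+1,j+1)$, and such that $\sqrt{v_{i,j}}$ is a pseudometric. For $t\le\frac12$ put
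\[
K_l(s)=\sum_{j\ge1}(1-t)^{j-1}e^{-sv_{l,l-j}} .
\]
Then $\max_{s\in S}\abs{K_0(s)-1/s}>c_0$ with probability at least $\frac12$.
\end{lemma}

\begin{proof}
On $[0,1]$, convergence of moments implies weak convergence. Hence there are $m_0$ and $c_0\le1$ with the following property. Every positive measure on $[0,1]$ whose moments of orders $0,\dots,m_0-1$ are within $c_0$ of those of Lebesgue measure gives mass more than $\frac14$ to $[\frac12,1]$, and has no atom of mass at least $4^{-15}$.

Take $S=\{\frac18,1,2,\dots,m_0\}$. Call a time $l$ \emph{good} if $\abs{K_l(s)-1/s}\le c_0$ for all $s\in S$, and suppose that $\PP(0\text{ is good})>\frac12$.

Fix a block of $b=\lceil1/t\rceil$ consecutive times. Let $n(r)$ count the good times $l$ in the block with $v_{l,0}\le r$. If there are any, let $l_*$ be the last one. The others satisfy $v_{l_*,l}\le4r$, and $(1-t)^{1/t}\ge\frac14$, so
\[
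9\ge K_{l_*}(\tfrac18)\ge\tfrac14\,(n(r)-1)\,e^{-r/2}.
\]
Thus $n(r)\le37e^{r/2}$. The sum of $e^{-v_{l,0}}$ over the good times of the block equals $\int_0^\infty n(r)e^{-r}dr$, which is at most $74$. By shift invariance,
\[
\E\Bigl[\mathbf 1_{\{0\text{ good}\}}\sum_{j>7b}(1-t)^{j-1}e^{-v_{0,-j}}\Bigr]
=\E\sum_{j>7b}(1-t)^{j-1}e^{-v_{j,0}}\mathbf 1_{\{j\text{ good}\}}
\le74\sum_{i\ge7}e^{-i}<\frac18 .
\]
So there is a realization in which $0$ is good and the sum on the left is at most $\frac14$.

For this realization, put $z_j=e^{-v_{0,-j}}$ and $\nu=\sum_{j\ge1}(1-t)^{j-1}z_j\delta_{z_j}$. The $m$-th moment of $\nu$ is $K_0(m+1)$, so $\nu([\frac12,1])>\frac14$. Some $j\le7b$ therefore has $z_j\ge\frac12$. It contributes an atom of mass at least $\frac12(1-t)^{14/t}\ge4^{-15}$, a contradiction.
\end{proof}

To pass from first-order responses to actual errors, we use analyticity in the amplitude. This is the source of the logarithms in Theorem \ref{thm:lower}.

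\begin{lemma}\label{lem:analytic}
Let $\Phi$ be holomorphic and bounded by a universal constant on $\{\abs\eta<2r\}$, where $r>0$ is universal. Then
\[
\abs{\Phi'(0)}\lesssim\ell\sup_{[-r,r]}\abs\Phi+t^2
\qquad\text{and}\qquad
\abs{\Phi'(0)}\lesssim\ell^2\int_{-r}^r\abs{\Phi(\eta)}\,d\eta+t^2 .
\]
\end{lemma}

\begin{proof}
Choose a positive integer $p\lesssim\ell$ with $p^22^{-p}\le t^2$. By Cauchy's estimates, the Taylor polynomial $q$ of degree $p$ is within $C2^{-p}$ of $\Phi$ on $[-r,r]$. Bernstein's inequality gives $\abs{q'}\lesssim p\sup_{[-r,r]}\abs q$ on $[-r/2,r/2]$, which proves the first bound. Applying it twice to a primitive of $q$ gives $\abs{q'(0)}\lesssim p^2\int_{-r}^r\abs q$, which proves the second.
\end{proof}

We now compute the two responses for the one-dimensional potential
\begin{equation}\label{eq:V1}
V_1(y)=\frac\lambda2y^2+\frac{\eta\lambda}{\omega^2}f(y),\qquad f(y)=\cos(\omega y+\phi),\qquad\abs\eta\le\tfrac14 .
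\end{equation}
It satisfies Assumption \ref{ass} because $\kappa\ge4$. Let $\pi_1\propto e^{-V_1}$. If $\omega^2\ge\lambda$, expanding the exponential of the second term gives
\begin{equation}\label{eq:target}
\pi_1(f)=-\frac{\eta\lambda}{2\omega^2}+O\Bigl(\frac{\lambda^2}{\omega^4}+e^{-\omega^2/(2\lambda)}\Bigr)
=-\frac{\eta\lambda}{2\omega^2}+O\Bigl(\frac{\lambda^2}{\omega^4}\Bigr).
\end{equation}

Let $(y_j)$ be the stationary solution of \eqref{eq:alg} for $\eta=0$, and put $\psi_j=\omega y_j+\phi$. The stationary solution for $V_1$ is $y_j+\theta_j/\omega$, where
\begin{equation}\label{eq:theta}
\theta_{j+1}=(1-t)\theta_j+t\eta\sin(\psi_j+\theta_j).
\end{equation}
On the strip $\abs{\operatorname{Im}z}\le1$, sine and cosine are bounded by $\cosh1<1.6$. For complex $\abs\eta<\frac12$, the right-hand side of \eqref{eq:theta} is therefore a strict contraction of the closed unit disc. Iterating from the remote past shows that $\cos(\psi_0+\theta_0)$ is holomorphic in $\eta$ on this set, and bounded by $2$. Differentiating \eqref{eq:theta} and averaging over a uniform phase $\phi$, we get
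\begin{equation}\label{eq:response}
\partial_\eta\big|_{\eta=0}\,\E_\phi\cos(\psi_0+\theta_0)=-\frac t2\sum_{j\ge1}(1-t)^{j-1}\cos\bigl(\omega(y_0-y_{-j})\bigr).
\end{equation}

\subsection{Proof for general noise}
We prove (i). We may assume $d\ge t^{-2}$, since otherwise the claimed bound is negative for suitable $c,C$.

Fix $s\in S$ and $\eta\in[-\frac14,\frac14]$. Independently of each other and of $\zeta$, draw a uniformly random orthonormal basis $(u_i)$, uniform phases $(\phi_i)$, and $\omega>0$ with $\omega^2\sim\frac s{hd}\chi^2_d$. Each vector $\omega u_i$ then has law $\mathcal N(0,\frac s{hd}I_d)$. Consider the random potential
\[
V(x)=\frac\lambda2\abs x^2+\frac{\eta\lambda}{\omega^2}F(x),\qquad F(x)=\sum_{i=1}^d\cos(\omega\langle u_i,x\rangle+\phi_i).
\]
In the basis $(u_i)$ it is a sum of potentials of the form \eqref{eq:V1}, and \eqref{eq:alg} decouples for each realization of the noise.

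Let $(\hatx_j)$ be the stationary solution for $V$, and $(y_j)$ the one for $\eta=0$. For fixed noise, define
\[
\Phi_s(\eta)=\frac1d\,\E_VF(\hatx_0)+\frac{\eta t}{2s}.
\]
This function satisfies the hypothesis of Lemma \ref{lem:analytic} with $r=\frac14$. By \eqref{eq:response},
\begin{equation}\label{eq:derivative}
\Phi_s'(0)=\frac t2\Bigl(\frac1s-K_0(s)\Bigr),\qquad\text{where }v_{i,j}=\frac{\abs{y_i-y_j}^2}{2hd}.
\end{equation}
Lemma \ref{lem:atoms} thus gives $\sum_{s\in S}\E_\zeta\abs{\Phi_s'(0)}\gtrsim t$.

On the other hand, $F$ is $\omega\sqrt d$-Lipschitz, and has variance at most $d$ under the product measure $\pi$. Hence, for each $V$,
\[
\E_\zeta\abs{F(\hatx_0)-\pi(F)}\le\sqrt d\,\bigl(1+\omega\bias(\zeta)\bigr).
\]
The variable $\chi_d^2/d$ has mean $1$ and variance $2/d\le2t^2$. We use \eqref{eq:target} on the event $\{\chi_d^2/d\ge\frac12\}$, whose complement has probability $O(t^2)$, and obtain $\frac1d\E_V\pi(F)=-\frac{\eta t}{2s}+O(t^2)$. Averaging the previous display over $V$ and using Jensen's inequality, we get
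\[
\E_\zeta\abs{\Phi_s(\eta)}\lesssim d^{-1/2}\bigl(1+\bias(\zeta)/\sqrt h\bigr)+t^2 .
\]
We integrate over $\eta$, apply the second bound of Lemma \ref{lem:analytic}, and sum over $s\in S$:
\[
t\lesssim\ell^2d^{-1/2}\bigl(1+\bias(\zeta)/\sqrt h\bigr)+\ell^2t^2 .
\]
For small $t$ the last term is absorbed into the left-hand side, and (i) follows.

\subsection{Proof for Gaussian noise}
We prove (ii). Consider first a single coordinate, with $\omega^2=s/h$, and let
\[
\Phi_s(\eta)=\E_{\phi,\zeta}\cos(\psi_0+\theta_0)+\frac{\eta t}{2s}.
\]
As $(y_j)$ is Gaussian, the formula for $\Phi_s'(0)$ in \eqref{eq:derivative} holds with the deterministic array $v_{i,j}=\E\abs{y_i-y_j}^2/(2h)$. By Lemma \ref{lem:atoms}, some $s\in S$ has $\abs{\Phi_s'(0)}\gtrsim t$. By the first bound of Lemma \ref{lem:analytic} and by \eqref{eq:target}, there are then an amplitude $\eta_1\in[-\frac14,\frac14]$ and a phase $\phi$ such that
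\begin{equation}\label{eq:onedim}
\abs{\hat\pi_1(f)-\pi_1(f)}\gtrsim t/\ell,\qquad\abs{\pi_1(f)}\lesssim t .
\end{equation}
Here $\hat\pi_1$ is the stationary law of the algorithm for the corresponding potential $V_1$, which we now fix.

We transfer this error to a weakly confined coordinate. Let $\lambda'=2\alpha$, let $(x_j)$ be the one-dimensional stationary solution for the potential $\lambda'x^2/2$, and put $\sigma^2=\lambda'\E x_0^2$. If $\abs{\sigma^2-1}>t$, the target $\mathcal N(0,I_d/\lambda')$ already has bias $\gtrsim t\sqrt{d/\alpha}$, which is more than we claim. So assume $\abs{\sigma^2-1}\le t$.

Set $n=\lceil\omega^2/\lambda\rceil=\lceil s/t\rceil$. On $\R^{1+n}$ consider
\[
V_\eta(x,y)=\frac{\lambda'}2x^2+\sum_{i=1}^nV_1(y^i)+\eta H(x,y),\qquad H(x,y)=\sin(\sqrt{\lambda'}x)\,\frac1n\sum_{i=1}^nf(y^i).
\]
In the variables $(\sqrt{\lambda'}x,\sqrt\lambda y)$, each of the four blocks of $\nabla^2H$ has operator norm at most $1$. For real $\abs\eta\le\frac18$, the Hessian of $V_\eta$ in these variables therefore lies between $\frac12I$ and $\frac32I$. As $\kappa\ge4$, Assumption \ref{ass} holds.

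Let $\Psi(\eta)$ be the mean of $\sqrt{\lambda'}x$ under the stationary law of the algorithm, minus its mean under the target. We check that Lemma \ref{lem:analytic} applies to $\Psi$ with $r=\frac1{32}$. For the target mean, this follows from $\abs H\le1$. For the algorithm, write the stationary solution as $x_j+u_j/\sqrt{\lambda'}$ and $y^i_j+\theta^i_j/\omega$. Then
\begin{align*}
u_{j+1}&=(1-h\lambda')u_j-h\lambda'\eta\cos(\sqrt{\lambda'}x_j+u_j)\,\frac1n\sum_{i=1}^n\cos(\psi^i_j+\theta^i_j),\\
\theta^i_{j+1}&=(1-t)\theta^i_j+t\Bigl(\eta_1+\frac{\eta\,\omega^2}{n\lambda}\sin(\sqrt{\lambda'}x_j+u_j)\Bigr)\sin(\psi^i_j+\theta^i_j).
\end{align*}
For complex $\abs\eta<\frac1{16}$, this is a strict contraction of the closed unit polydisc in the maximum norm. Hence $u_0$ is holomorphic in $\eta$ and bounded by $1$.

At $\eta=0$ the coordinates are independent, both under the algorithm and under the target. Differentiating the two means gives
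\[
\Psi'(0)=-e^{-\sigma^2/2}\,\hat\pi_1(f)+e^{-1/2}\,\pi_1(f).
\]
By \eqref{eq:onedim} and $\abs{\sigma^2-1}\le t$, we have $\abs{\Psi'(0)}\gtrsim t/\ell$. Lemma \ref{lem:analytic} then provides a real $\eta$ with $\abs\eta\le\frac1{32}$ and $\abs{\Psi(\eta)}\gtrsim t/\ell^2$.

Finally, since $d\ge C/(h\beta)$, we can place $\lfloor d/(n+1)\rfloor\gtrsim td$ copies of $V_\eta$ on disjoint sets of coordinates. We give the remaining coordinates the potential $\lambda x^2/2$. The Wasserstein distance is at least the distance between the means, so
\[
\bias(\zeta)\gtrsim\sqrt{td}\;\frac{t}{\ell^2\sqrt\alpha}\gtrsim\ell^{-2}h^{3/2}\beta\sqrt{\kappa d}.
\]
This proves (ii). \qed

\end{document}
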